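\documentclass[abstract=true,10pt]{scrartcl}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[left=2cm,right=2.5cm]{geometry}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[theorem]{Remark}
\newtheorem{Ex}[theorem]{Example}

\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Car}{\mathcal{C}_{ar}}
\newcommand{\PW}{\mathcal{P}_{\mathcal{W}_d}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\supp}{\mathrm{supp}}

\title{On null sets and shuffles of multivariate Archimedean copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether an Archimedean copula has an absolutely continuous, a discrete or a singular component depends only on its null sets. It is also unaffected by shuffling, i.e., by applying an invertible measure-preserving map to each coordinate. We ask how much more of the copula can be recovered from its null sets or from a shuffle.

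In dimension $d\geq 3$ we show that two different Archimedean copulas are never shuffles of each other, and that an Archimedean copula shares its null sets with another one if, and only if its Williamson measure is equivalent to the Lebesgue measure on some interval $(0,\varepsilon)$. Both statements fail for $d=2$. Bivariate Archimedean copulas without absolutely continuous component are nevertheless determined by their null sets. Among the absolutely continuous ones with strictly monotone regression function, only Frank's copulas remain Archimedean under a non-trivial shuffle.

Finally, for every $d\geq2$ a topologically typical Archimedean copula is determined, within the whole Archimedean family, by its null sets as well as by any one of its shuffles. This holds although for $d=2$ its shuffles are dense in the space of all bivariate copulas.
\end{abstract}

\section{Introduction}
An Archimedean copula is built from a generator $\psi$ and its pseudo-inverse $\varphi$ via
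$$
C(x_1,\ldots,x_d)=\psi(\varphi(x_1)+\cdots+\varphi(x_d)).
$$
The family $\Car^d$ of these copulas is parametrized by probability measures $\gamma$ on $(0,\infty)$, the Williamson measures (see \cite{KDT,MN}). Extending \cite{KDT}, Dietrich and Trutschnig \cite{DT} proved that $C$ has an absolutely continuous, a discrete or a singular component exactly when $\gamma$ has one. They also showed that an Archimedean copula which is typical in the sense of Baire categories has full support, has no discrete component and is not absolutely continuous.

The presence of these three components is a very coarse feature of the mass distribution $\mu_C$. It is still visible if we forget the masses and keep only the null sets of $\mu_C$. It is also still visible if we keep the masses and forget the order of the axes, i.e., if we only know a \emph{shuffle} of $C$, obtained by rearranging each coordinate by an unknown invertible measure-preserving map. This leads to the question studied here: how much of an Archimedean copula survives each of these two losses of information, and how much survives both?

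For null sets, the results of \cite{DT} suggest that two Archimedean copulas should have equivalent mass distributions whenever their Williamson measures are equivalent. This is far from true. We characterize equivalence in every dimension (Theorem \ref{thm:equiv}) and deduce that an Archimedean copula without absolutely continuous component shares its null sets with no other Archimedean copula (Theorem \ref{thm:null2}). For $d\geq3$ the copulas which are not determined by their null sets are exactly those whose Williamson measure is equivalent to the Lebesgue measure near $0$ (Theorem \ref{thm:null3}).

For shuffles, the closest earlier result we know is Frank's theorem \cite{Frank}. It concerns $d=2$ and the single map $x\mapsto1-x$, and it singles out Frank's family. We allow arbitrary measurable rearrangements. For $d\geq3$, and without any regularity assumption, we prove that different Archimedean copulas are never shuffles of each other, and we find all shuffles fixing a given one (Theorem \ref{thm:shuffle3}). For $d=2$ we show that Frank's family is the only exception among absolutely continuous copulas with strictly monotone regression function (Theorem \ref{thm:frank}). This covers all completely monotone generators except that of the independence copula.

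Typical copulas are more rigid still. For every $d\geq2$, a typical $C\in\Car^d$ is determined within $\Car^d$ by its null sets and by any one of its shuffles. If masses and order are both forgotten, then what remains is precisely the measure class of $\gamma$ up to scaling (Corollary \ref{cor:main}). For $d=2$ this rigidity cannot be detected by any continuous shuffle-invariant functional on the space of copulas, since the shuffles of a typical Archimedean copula are dense in that space (Theorem \ref{thm:dense}). We do not obtain a classification of all bivariate Archimedean copulas up to shuffles.

Shuffles go back to \cite{MST} and, for general copulas, to \cite{DSS}; coordinatewise uniformity-preserving maps are used for model building in \cite{HP}. Known identification results for Archimedean copulas start from values of $C$ on suitable sets (see \cite{AFS}) or from the Kendall distribution function. The latter determines $C$ by \cite{GR} for $d=2$, by \cite{GNZ} for $d=3$, and by the recent preprint \cite{Die} for all $d$. Such data involve both the masses and the order of the axes. As far as we know, neither identification from null sets nor identification from general shuffles has been considered before.

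Section \ref{sec:not} fixes notation. Null sets are studied in Section \ref{sec:null} and shuffles in Section \ref{sec:shuffle}. Section \ref{sec:thin} introduces thin Archimedean copulas and proves their rigidity, and Section \ref{sec:baire} shows that they are typical. Two lemmas on functional equations are proved in the appendix.

\section{Notation and preliminaries}\label{sec:not}
\subsection{General notation}
We write $\I=[0,1]$ and $|\bs|=s_1+\cdots+s_d$. The space of $d$-dimensional copulas with the uniform metric is $(\mathcal{C}^d,d_\infty)$, and $\mu_C$ is the $d$-stochastic measure of $C$. As usual, $\Pi$ is the independence copula and $W(x,y)=(x+y-1)_+$. Lebesgue measure is denoted by $\lambda$ or $\lambda_d$, and `a.e.' refers to it unless another measure is named. The $(d-1)$-dimensional Hausdorff measure is $\mathcal{H}^{d-1}$. We write $\nu^T$ for the push-forward of $\nu$ under $T$, and $\nu\approx\nu'$ if $\nu$ and $\nu'$ are equivalent, i.e., have the same null sets. A property is \emph{typical} if it holds on a co-meager set.

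Let $\mathcal{T}$ be the family of Borel maps $\I\to\I$ which are injective on a Borel set of full measure. A tuple $\bT=(T_1,\ldots,T_d)\in\mathcal{T}^d$ acts coordinatewise on $\I^d$, and is called \emph{trivial} if each $T_i$ is the identity a.e. A copula $B$ is a \emph{shuffle} of $A$ if $\mu_A^{\bT}=\mu_B$ for some $\bT\in\mathcal{T}^d$; in this case each $T_i$ preserves $\lambda$. Injective Borel maps send Borel sets to Borel sets \cite[Theorem 15.1]{Kec}. Hence the $T_i$ have Borel inverses modulo null sets, and $A$ is also a shuffle of $B$.

\subsection{Archimedean copulas and their radial measures}
Each $C\in\Car^d$ has a unique generator $\psi$ with $\psi(1)=\frac12$; multiplying $\varphi$ by a positive constant does not change $C$. The Williamson measure of $C$ is the unique probability measure $\gamma$ on $(0,\infty)$ with
\begin{equation}\label{eq:will}
\psi(z)=\int(1-tz)_+^{d-1}\dd\gamma(t),\qquad z\geq0.
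\end{equation}
Let $\PW$ be the set of all probability measures on $(0,\infty)$ for which \eqref{eq:will} gives $\psi(1)=\frac12$. With the weak topology it is a Polish space, and $\gamma\mapsto C$ is a homeomorphism onto $(\Car^d,d_\infty)$, see \cite[Lemma 2.1]{DT}.

The \emph{radial measure} $\rho$ is the image of $\gamma$ under $t\mapsto1/t$. We set $R=\varphi(0)=\sup\supp(\rho)$ and $J=(0,R)$, so $C$ is strict if, and only if $R=\infty$. The maps $\psi\colon J\to(0,1)$ and $\varphi\colon(0,1)\to J$ are mutually inverse, decreasing and convex, hence locally Lipschitz. We attach the copula as an index to these objects when needed.

Let $\mathbf{X}\sim C$ and $S_i=\varphi(X_i)$. The vector $\mathbf{S}$ has survival function $\psi(|\bs|)$. By \cite[Theorem 3.1]{MN}, $|\mathbf{S}|$ has distribution $\rho$, and given $|\mathbf{S}|=r$ the vector $\mathbf{S}$ is uniform on $\Delta_r=\{\bs\in(0,\infty)^d:|\bs|=r\}$. In the coordinates $s_1,\ldots,s_{d-1},r=|\bs|$ on $(0,\infty)^d$, its distribution $\sigma_C$ is therefore
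\begin{equation}\label{eq:sigma}
\dd\sigma_C=(d-1)!\,r^{1-d}\dd s_1\cdots\dd s_{d-1}\dd\rho(r).
\end{equation}
The Kendall measure, i.e., the distribution of $C(\mathbf{X})$, is $\kappa_C=\rho^\psi$. For $t\in[0,1)$ we define the \emph{level surface}
$$
H_t^C=\{\mathbf{x}\in(0,1)^d:\varphi(x_1)+\cdots+\varphi(x_d)=\varphi(t)\},
$$
which is empty if $t=0$ and $C$ is strict. For Borel sets $E$ we then have
\begin{equation}\label{eq:null}
\begin{aligned}
\sigma_C(E)=0&\iff\mathcal{H}^{d-1}(E\cap\Delta_r)=0\text{ for $\rho$-a.e. }r,\\
\mu_C(E)=0&\iff\mathcal{H}^{d-1}(E\cap H_t^C)=0\text{ for $\kappa_C$-a.e. }t.
\end{aligned}
\end{equation}

Suppose that $A,B\in\Car^d$ and $\bT\in\mathcal{T}^d$ fulfill $\mu_A^{\bT}\ll\mu_B$. After a change on a null set each $T_i$ has values in $(0,1)$, and we put
\begin{equation}\label{eq:Fi}
F_i=\varphi_B\circ T_i\circ\psi_A\colon J_A\to J_B,\qquad\mathbf{F}=(F_1,\ldots,F_d).
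\end{equation}
Each $F_i$ is injective outside a null set, and preimages of null sets under $F_i$ are null. Each of the relations $\ll$, $\approx$ and $=$ holds between $\mu_A^{\bT}$ and $\mu_B$ if, and only if it holds between $\sigma_A^{\mathbf{F}}$ and $\sigma_B$.

\section{Null sets of multivariate Archimedean copulas}\label{sec:null}
We say that $A\in\Car^d$ is \emph{determined by its null sets} if $B\in\Car^d$ and $\mu_B\approx\mu_A$ imply $B=A$.

Call $r>0$ \emph{regular} for $C$ if, on some neighborhood of $r$, the measure $\rho_C$ either vanishes or is equivalent to $\lambda$. By connectedness, on an open interval of regular points the same alternative holds throughout. The set $\Sigma_C$ of all other points is closed in $(0,\infty)$ and contained in $\supp(\rho_C)$. It contains $R_C$ if $C$ is non-strict. The elements of $\Gamma_C=\psi_C(\Sigma_C)$ are the \emph{critical levels} of $C$. In particular, $0\in\Gamma_C$ if, and only if $C$ is non-strict.

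Given $A,B\in\Car^d$, in this section we write
$$
F=\varphi_B\circ\psi_A,\qquad\Phi(\bs)=F(s_1)+\cdots+F(s_d).
$$
The map $F$ is an increasing homeomorphism of $[0,R_A]$ onto $[0,R_B]$, and it is locally bi-Lipschitz on $J_A$. We have $A=B$ if, and only if $F$ is linear. For finite $r\in(0,R_A]$ and $t=\psi_A(r)$, the inclusion $H_t^A\subseteq H_t^B$ means that
\begin{equation}\label{eq:level}
\Phi(\bs)=F(r)\quad\text{for all }\bs\in\Delta_r.
\end{equation}
In this case, comparing $\bs\in J_A^d$ with $r\bs/|\bs|$ shows that $|\bs|-r$ and $\Phi(\bs)-F(r)$ have the same sign. So the two surfaces coincide, and so do the regions above and below them.

The first lemma rests on the fact that a measure which is spread along two transversal families of hypersurfaces is absolutely continuous. This principle is familiar from Alberti's rank one theorem \cite{Alb}; we only need an elementary case.

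\begin{Lemma}\label{lem:trans}
If $A,B\in\Car^d$ fulfill $\mu_A\approx\mu_B$, then $H_t^A=H_t^B$ for every $t\in\Gamma_A\cup\Gamma_B$.
\end{Lemma}
\begin{proof}
By symmetry it suffices to prove \eqref{eq:level} for $r\in\Sigma_A$. Since $\psi_A$ and $\varphi_B$ are convex, the right derivative $h$ of $F$ exists on $J_A$ and is continuous outside a countable set $Q$. Let $\bs^0\in\Delta_r$ have no coordinate in $Q$, and suppose that $h(s_1^0)\neq h(s_2^0)$. Consider
$$
\Theta(\bs)=(|\bs|,\Phi(\bs),s_3,\ldots,s_d).
$$
Replacing $\Phi(\bs)$ by $\sum_ih(s_i^0)s_i$ gives an invertible linear map. The difference between the two maps has arbitrarily small Lipschitz constant near $\bs^0$. By the Lipschitz inverse function theorem, $\Theta$ is a bi-Lipschitz map of a neighborhood of $\bs^0$ onto a bounded open box $I\times I'\times V$ with $r\in I$. (The factor $V$ is absent for $d=2$.)

In these coordinates the level surfaces of $A$ are obtained by fixing the first coordinate, and those of $B$ by fixing the second. Bi-Lipschitz maps preserve $\mathcal{H}^{d-1}$-null sets. So by \eqref{eq:null} the measures $\mu_A$ and $\mu_B$ become equivalent to $\rho_A\otimes\lambda\otimes\lambda_{d-2}$ and $\lambda\otimes\rho_B\otimes\lambda_{d-2}$, respectively. It follows that
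$$
\rho_A\otimes\lambda\approx\lambda\otimes\rho_B\quad\text{on }I\times I'.
$$
If $\rho_B(I')=0$, then $\rho_A(I)=0$. Otherwise, testing with sets $E\times I'$ gives $\rho_A\approx\lambda$ on $I$. Both conclusions contradict $r\in\Sigma_A$.

The same argument applies to any two coordinates, so $h(s_1)=\cdots=h(s_d)$ at $\mathcal{H}^{d-1}$-almost every point of $\Delta_r$. The locally Lipschitz function $\Phi$ is therefore constant on $\Delta_r$. Letting $\bs\to(r,0,\ldots,0)$ shows that the constant is $F(r)$.
\end{proof}

This yields a characterization of equivalence in every dimension.

\begin{theorem}\label{thm:equiv}
For $d\geq2$ and $A,B\in\Car^d$ the following assertions are equivalent:
\begin{itemize}
\item[(i)] $\mu_A\approx\mu_B$.
\item[(ii)] $\kappa_A\approx\kappa_B$, and $H_t^A=H_t^B$ for every $t\in\Gamma:=\Gamma_A\cup\Gamma_B$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:trans} we may assume that the surfaces coincide for all $t\in\Gamma$. We have to show that $\mu_A\approx\mu_B$ is then equivalent to $\kappa_A\approx\kappa_B$.

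Let $(t_1,t_2)$ be one of the countably many components of $(0,1)\setminus\Gamma$. By the observation following \eqref{eq:level}, the subsets $\{t_1<A<t_2\}$ and $\{t_1<B<t_2\}$ of $(0,1)^d$ are the same layer $U$. (If $t_1=0\notin\Gamma$, both copulas are strict.) On $(t_1,t_2)$ the measure $\kappa_A$ is either zero or equivalent to $\lambda$. Accordingly, by \eqref{eq:sigma}, on $U$ the measure $\mu_A$ is either zero or equivalent to $\lambda_d$. The same holds for $B$. Thus $\mu_A\approx\mu_B$ on $U$ if, and only if $\kappa_A\approx\kappa_B$ on $(t_1,t_2)$.

The remaining mass of both copulas lies on the union of the common surfaces $H_t$, $t\in\Gamma$. If $\kappa_A\approx\kappa_B$ on $\Gamma$, then \eqref{eq:null} gives $\mu_A\approx\mu_B$ on this union. For the converse, note that for Borel sets $N\subseteq\Gamma$ the set $\bigcup_{t\in N}H_t$ has masses $\kappa_A(N)$ and $\kappa_B(N)$.
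\end{proof}

\begin{theorem}\label{thm:null3}
Let $d\geq3$. Then $A\in\Car^d$ fails to be determined by its null sets if, and only if $\gamma_A\approx\lambda$ on $(0,\varepsilon)$ for some $\varepsilon>0$.
\end{theorem}
\begin{proof}
Suppose that there is no such $\varepsilon$. Then $\sup\Sigma_A=R_A$. This is clear if $A$ is non-strict. If $A$ is strict and $\Sigma_A$ were bounded, then $\rho_A$, having unbounded support, would be equivalent to $\lambda$ on a half-line.

Let $\mu_B\approx\mu_A$ and $r\in\Sigma_A$. By Lemma \ref{lem:trans} and continuity, \eqref{eq:level} holds on the closure of $\Delta_r$. Comparing the points $(s,u,r-s-u,0,\ldots,0)$ and $(s+u,0,r-s-u,0,\ldots,0)$ gives $F(s)+F(u)=F(s+u)$ whenever $s+u\leq r$. So $F$ is linear on $[0,r]$ for every $r\in\Sigma_A$, and $A=B$.

Conversely, let $\gamma_A\approx\lambda$ on $(0,\varepsilon)$, where we may assume $\varepsilon<1$. Choose a Borel function $g$ with $|g|\leq\frac12$ which vanishes outside $(0,\varepsilon)$, is not zero a.e., and fulfills $\int t^kg(t)\dd\gamma_A(t)=0$ for $k=0,\ldots,d-1$. Put $\dd\gamma_B=(1+g)\dd\gamma_A$. By \eqref{eq:will} we have $\psi_B=\psi_A$ on $[0,1/\varepsilon]$, so $\gamma_B\in\PW$ defines a copula $B\neq A$. Since $\Sigma_B=\Sigma_A\subseteq(0,1/\varepsilon]$, the critical level surfaces coincide. The Kendall measures agree on $[\psi_A(1/\varepsilon),1]$ and are equivalent to $\lambda$ on the rest of $\I$. Theorem \ref{thm:equiv} gives $\mu_A\approx\mu_B$.
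\end{proof}

For $d=2$ a single level curve carries much less information, and Theorem \ref{thm:null3} fails.

\begin{Ex}
Put $G(z)=z+\eta\sin(2\pi z)$ with a small $\eta>0$. Consider the (non-normalized) generators given by $\psi_A(z)=(1-z)^2$ and $\psi_B(z)=(1-G(z))^2$ on $\I$ and by $0$ elsewhere. Both are continuously differentiable and have positive second derivative on $(0,1)$. For $d=2$ both Kendall measures are therefore equivalent to $\lambda$, and $0$ is the only critical level. From $G(z)+G(1-z)=1$ we get $H_0^A=H_0^B$. So $A$ and $B$ are different non-strict copulas with the same null sets.
\end{Ex}

The next result includes $d=2$. It applies in particular to the copulas with pathological derivatives constructed in \cite[Theorem 5.2]{DT}.

\begin{theorem}\label{thm:null2}
Let $d\geq2$ and $A\in\Car^d$. If $\gamma_A$ is not equivalent to $\lambda$ on any non-empty open interval, then $A$ is determined by its null sets. In particular, this holds if $A$ has no absolutely continuous component.
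\end{theorem}
\begin{proof}
The last assertion follows from the first one and \eqref{eq:sigma}. By Theorem \ref{thm:null3} we may assume $d=2$. Let $\mu_B\approx\mu_A$. By assumption $\Sigma_A=\supp(\rho_A)\cap(0,\infty)$, so every component $(r',r)$ of $J_A\setminus\Sigma_A$ is $\rho_A$-null and has $r\in\Sigma_A$. Since $\kappa_A\approx\kappa_B$, its image under $F$ is $\rho_B$-null. For $d=2$, equation \eqref{eq:will} shows that a generator is affine on each interval without radial mass. Hence $F$ is affine on every such component. This settles the case $\Sigma_A\cap J_A=\emptyset$.

In the remaining case we use \eqref{eq:level}, which reads
$$
\frac{F(r)-F(r-s)}{s}=\frac{F(s)}{s},\qquad r\in\Sigma_A,\ 0<s<r.
$$
The left derivative $D^-F$ exists and is finite on $J_A$. So $a=\lim_{s\downarrow0}F(s)/s$ exists, and $D^-F=a$ on $\Sigma_A$. The slope of $F$ on a component $(r',r)$ is $D^-F(r)=a$ as well. Thus $D^-F=a$ on all of $J_A$, and $F$ is linear.
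\end{proof}

\section{Shuffles of multivariate Archimedean copulas}\label{sec:shuffle}
We first consider $d\geq3$. The idea is that $S_1+S_2$ can essentially be read off from the conditional distribution of $S_3$ given $(S_1,S_2)$, and that this description does not refer to the order of the axes.

For $d\geq3$ the function $-\psi'$ is convex on $(0,\infty)$. The right derivative $p$ of $\psi'$ is non-increasing, right-continuous, and positive exactly on $J$. Moreover $\psi(z)=\int_0^\infty\int_0^\infty p(z+s+u)\dd s\dd u$. Hence $(S_1,S_2)$ has density $p(s_1+s_2)$, and the conditional distribution of $S_3$ given $(S_1,S_2)$ is $k_{S_1+S_2}$, where
$$
k_w((z,\infty))=\frac{p(w+z)}{p(w)},\qquad w\in J,\ z\geq0.
$$
Up to the change of scale this is the Markov kernel of \cite[Theorem 3.1]{KDT}.

We say that $C$ has an \emph{exponential tail} if $\psi(z)=\alpha e^{-\beta z}$ on some half-line $[w,\infty)$, with $\alpha,\beta>0$. In this case let $w_C\geq0$ be the smallest such $w$ and put $e_C=\psi(w_C)$. Otherwise put $e_C=0$. Note that $w_C=0$ only for $C=\Pi$.

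\begin{Lemma}\label{lem:period}
Let $d\geq3$ and $C\in\Car^d$.
\begin{itemize}
\item[(i)] If $C$ has no exponential tail, there is some $c\geq0$ such that $k_v=k_w$ implies $w-v\in c\Z$.
\item[(ii)] If $C$ has an exponential tail, then $k_v=k_w$ with $v<w$ implies $v\geq w_C$.
\end{itemize}
\end{Lemma}
\begin{proof}
Suppose that $k_v=k_w$ with $\tau=w-v>0$; if there is no such pair, both assertions are trivial. Then $p(z+\tau)=qp(z)$ for all $z\geq v$ and some $q>0$, so $C$ is strict. Let $P$ be the group of all $t\in\R$ for which $\log p(z+t)-\log p(z)$ is constant for large $z$. It contains $\tau$. For positive $t\in P$ this difference is $\tau$-periodic on $[v,\infty)$, hence constant on all of $[v,\infty)$.

If $P$ is dense, Lemma \ref{lem:incr} and right-continuity show that $\log p$ is affine on $(v,\infty)$. Then $C$ has an exponential tail and $w_C\leq v$. In case (i) the group $P$ is thus of the form $c\Z$. In case (ii) we have $P=\R$.
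\end{proof}

\begin{Lemma}\label{lem:slope}
Let $d\geq3$, $A,B\in\Car^d$ and $\bT\in\mathcal{T}^d$ fulfill $\mu_A^{\bT}=\mu_B$. Suppose that, for some $a\in\R$, the function $F_1(s)-as$ takes only countably many values outside a null set. Then $T_1$ is the identity a.e.
\end{Lemma}
\begin{proof}
Injectivity forces $a\neq0$. The map $F_1$ sends the density $-\psi_A'$ to the density $-\psi_B'$. If $E$ is a Borel subset of its injectivity set on which $F_1(s)-as$ is constant, then
$$
\int_E\psi_A'\dd\lambda=\int_{F_1(E)}\psi_B'\dd\lambda=|a|\int_E\psi_B'\circ F_1\dd\lambda.
$$
Hence $\psi_A'=|a|\,\psi_B'\circ F_1$ a.e. The functions $\psi_A'$ and $\psi_B'$ are strictly increasing on $J_A$ and $J_B$. So $F_1$, and with it $T_1$, is increasing outside a null set. An increasing $\lambda$-preserving map is the identity a.e.
\end{proof}

We come to the main result of this section.

\begin{theorem}\label{thm:shuffle3}
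Let $d\geq3$, let $A,B\in\Car^d$, and let $T_1,\ldots,T_d\in\mathcal{T}$ be $\lambda$-preserving. Then the following assertions are equivalent:
\begin{itemize}
\item[(i)] $\mu_A^{\bT}=\mu_B$.
\item[(ii)] $A=B$, and each $T_i$ is the identity a.e. on $[e_A,1]$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (ii), with $e_A>0$. For $x_1\leq e_A$ we have $A(\mathbf{x})=x_1\exp(-\beta\sum_{i\geq2}\varphi_A(x_i))$. On $[0,e_A]\times\I^{d-1}$ the measure $\mu_A$ is thus a product with first factor $\lambda$, so applying $T_1$ to the first coordinate preserves $\mu_A$. The same holds for the other coordinates, which proves (i).

Now assume (i). Modulo null sets, $(S_1,S_2)$ and $(F_1(S_1),F_2(S_2))$ generate the same $\sigma$-field. Uniqueness of conditional distributions gives
\begin{equation}\label{eq:suff}
k^B_{F_1(s_1)+F_2(s_2)}=\big(k^A_{s_1+s_2}\big)^{F_3}\quad\text{for a.e. }(s_1,s_2)\in(0,\infty)^2\text{ with }s_1+s_2<R_A.
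\end{equation}
By Fubini's theorem, a.e. $w\in J_A$ is \emph{good} in the sense that $k^B_{F_1(s)+F_2(w-s)}$ is the same measure for a.e. $s\in(0,w)$.

\emph{Case 1: one of the copulas has no exponential tail.} Inverting $\bT$ if necessary, we may assume that it is $B$. By Lemma \ref{lem:period}(i), for good $w$ the function $F_1(s)+F_2(w-s)$ is a.e. constant modulo $c\Z$. Lemma \ref{lem:pex} yields $F_1(s)-as\in b+c\Z$ a.e. for some $a,b\in\R$. By Lemma \ref{lem:slope}, $T_1$ is the identity a.e. By exchangeability the same holds for every $T_i$, and (ii) follows.

\emph{Case 2: both copulas have an exponential tail.} Every shuffle of $\Pi$ equals $\Pi$, and $e_\Pi=1$. So we may assume $w_A,w_B>0$. By Lemma \ref{lem:period}(ii), for good $w$ the function $F_1(s)+F_2(w-s)$ is either a.e. equal to a constant smaller than $w_B$, or a.e. at least $w_B$. Let $D$ be the set of good $w$ of the first kind. Then
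\begin{equation}\label{eq:D}
\{(s_1,s_2):F_1(s_1)+F_2(s_2)<w_B\}=\{(s_1,s_2):s_1+s_2\in D\}
\end{equation}
up to a $\lambda_2$-null set, and $\lambda(D)>0$. We remove from $D$ all points which are not density points and put $w^*=\sup D$. Lemma \ref{lem:pex} gives $F_i(s)=as+b_i$ a.e. on $(0,w^*)$ for $i=1,2$.

Comparing the sections of positive measure on both sides of \eqref{eq:D} shows that $\{F_i<w_B\}=(0,w^*)$ up to a null set. The distribution of $F_i(S_i)$ is equivalent to $\lambda$ on $(0,\infty)$, so $s\mapsto as+b_i$ maps $(0,w^*)$ onto $(0,w_B)$. If $a<0$, then $F_i(s)=w_B(1-s/w^*)$, and $F_1(s_1)+F_2(s_2)>w_B$ for $s_1+s_2<w^*$. This contradicts \eqref{eq:D}. Hence $a>0$ and $b_1=b_2=0$.

The normalization of generators plays no role in this proof, so we may replace $\varphi_A$ by $a\varphi_A$. Then $F_1$ and $F_2$ are the identity a.e. on $(0,w_B)$. The same argument for the inverse shuffle shows that $F_1^{-1}$ and $F_2^{-1}$ map an initial interval linearly onto $(0,w_A)$, and the slope must again be $1$. So $F_1$ and $F_2$ are the identity a.e. on $(0,\bar w)$, where $\bar w=\max\{w_A,w_B\}$.

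By injectivity, the densities $p_A(s_1+s_2)$ and $p_B(s_1+s_2)$ now agree a.e. on $(0,\bar w)^2$. Thus $p_A=p_B$ on $(0,2\bar w)$. Both functions are exponential beyond $\bar w$, so they agree everywhere. It follows that $A=B$ and that $T_1$ is the identity a.e. on $[e_A,1]$. Exchangeability gives the same for every $T_i$.
\end{proof}

Copulas are invariant under strictly increasing transformations of the coordinates. Within the Archimedean family, monotonicity can be dropped.

\begin{Cor}
Let $d\geq3$, let $\mathbf{Y}$ be a random vector with continuous marginals, and let $g_1,\ldots,g_d\colon\R\to\R$ be injective Borel maps. If the copulas of $\mathbf{Y}$ and of $(g_1(Y_1),\ldots,g_d(Y_d))$ are both Archimedean, then they coincide.
\end{Cor}
\begin{proof}
Let $q_i$ be the quantile function of $Y_i$ and $G_i$ the distribution function of $g_i(Y_i)$. Then $q_i$ is injective, and $G_i$ is continuous and injective on a set containing $g_i(Y_i)$ almost surely. Apply Theorem \ref{thm:shuffle3} to $T_i=G_i\circ g_i\circ q_i$.
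\end{proof}

Theorem \ref{thm:shuffle3} fails for $d=2$. Frank's copulas $C_\theta$, $\theta\neq0$, are given by $\varphi(x)=-\log\frac{e^{-\theta x}-1}{e^{-\theta}-1}$, and $(X,Y)\sim C_\theta$ implies $(X,1-Y)\sim C_{-\theta}$ and $(1-X,1-Y)\sim C_\theta$ (see \cite{Nel}). We will use Frank's theorem \cite{Frank} in the following form: if $(X,Y)\sim A\in\Car^2$ and the copula of $(1-X,1-Y)$ is Archimedean too, then $A$ is $\Pi$, $W$ or some $C_\theta$.

Let $C\in\Car^2$ be absolutely continuous. For $s\in J$ the conditional distribution $\ell_s$ of $S_2$ given $S_1=s$ has density $\psi''(s+\cdot)/|\psi'(s)|$. Translation is continuous in $L^1$, so $s\mapsto\ell_s$ is continuous in total variation. In particular, the \emph{regression function}
$$
m_C(x)=\mathbb{E}(X_2\mid X_1=x)=\int\psi\dd\ell_{\varphi(x)}
$$
is continuous on $(0,1)$. If $\psi$ is completely monotone and $C\neq\Pi$, then $-\psi'$ is strictly log-convex. In that case $\ell_s((z,\infty))=\psi'(s+z)/\psi'(s)$ is strictly increasing in $s$ for each $z>0$, and $m_C$ is strictly increasing.

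\begin{theorem}\label{thm:frank}
Let $A,B\in\Car^2$, where $B$ is absolutely continuous and $m_B$ is strictly monotone. Suppose that $\mu_A^{\bT}=\mu_B$ for some non-trivial $\bT\in\mathcal{T}^2$. Then $A=C_\theta$ and $B\in\{C_\theta,C_{-\theta}\}$ for some $\theta\neq0$, and each $T_i$ coincides a.e. with $x\mapsto x$ or with $x\mapsto1-x$.
\end{theorem}
\begin{proof}
Being a shuffle of $B$, the copula $A$ is absolutely continuous and different from $\Pi$. As in \eqref{eq:suff} we have
\begin{equation}\label{eq:suff2}
\ell^B_{F_1(s)}=(\ell^A_s)^{F_2}\qquad\text{and hence}\qquad m_B\big(T_1(\psi_A(s))\big)=\int T_2\circ\psi_A\dd\ell_s^A
\end{equation}
for a.e. $s\in J_A$. The last integral is continuous in $s$, and $m_B$ extends to a homeomorphism of $\I$ onto a compact interval. So $T_1$ has a version which is continuous on $(0,1)$. For this version the second identity holds for all $s\in J_A$, and the first one holds whenever $T_1(\psi_A(s))\in(0,1)$.

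Suppose that $T_1\circ\psi_A$ takes the same value in $(0,1)$ at two points $v<v+\tau$. The measures $\ell^A_s$ are absolutely continuous and $F_2$ is injective outside a null set, so \eqref{eq:suff2} gives $\ell_v^A=\ell_{v+\tau}^A$. This means that $\psi_A'(z+\tau)=q\psi_A'(z)$ for all $z\geq v$ and some $q>0$. Hence $A$ is strict and $\ell^A_{z+\tau}=\ell^A_z$ for all $z\geq v$. Then $T_1\circ\psi_A$ is periodic on $[v,\infty)$, contradicting $T_1\in\mathcal{T}$.

By the intermediate value theorem $T_1$ is therefore monotone. Since it preserves $\lambda$, it is the identity or the reflection. The same holds for $T_2$.

Let $(X,Y)\sim A$. If both maps are reflections, then $(1-X,1-Y)\sim B$. If exactly one is, then $(X,Y)$ and $(X,1-Y)$ are both exchangeable. In this case $(X,1-Y)$, $(1-Y,X)$ and $(1-X,Y)$ have the same distribution, and hence $(1-X,1-Y)\sim A$. In both cases Frank's theorem gives $A=C_\theta$, and the assertion on $B$ follows.
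\end{proof}

\section{Rigidity of thin Archimedean copulas}\label{sec:thin}
For a typical bivariate Archimedean copula neither argument of Section \ref{sec:shuffle} is available: there is no third coordinate and no density. We use arithmetic properties of the radial measure instead.

A set $N\subseteq\R$ is a \emph{$B_3$-set} if $r_1+r_2+r_3=r_4+r_5+r_6$ with all $r_i\in N$ implies that $(r_4,r_5,r_6)$ is a permutation of $(r_1,r_2,r_3)$. Translates and dilates of $B_3$-sets are $B_3$-sets. We call $C\in\Car^d$ \emph{thin} if $\rho_C$ has no point masses and is concentrated on a Borel $B_3$-set. Such a set contains no three-term arithmetic progression and is therefore a Lebesgue null set. So thin copulas have no absolutely continuous component.

\begin{Ex}
Let $n(\cdot)$ be an injection from the finite binary words into $\mathbb{N}$, and put $r(\omega)=\sum_{j\geq1}4^{-n(\omega_1\ldots\omega_j)}$ for $\omega\in\{0,1\}^{\mathbb{N}}$. Adding three such numbers in base $4$ produces no carries. The digit in place $n(u)$ counts how many of the three sequences begin with the word $u$, and these counts determine the sequences up to order. So the range of $r$ is a compact $B_3$-set. Up to scaling, the image of the fair coin-tossing measure under $r$ is the radial measure of a thin copula.
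\end{Ex}

The six points in the next proof form the Thomsen figure of web geometry (see \cite{Acz,BB}). The $B_3$-property forces the image of this figure to be a figure of the same kind.

\begin{Lemma}\label{lem:hex}
Let $D\subseteq(0,\infty)$ be non-empty and without isolated points, let $R=\sup D$, and let $N$ be a $B_3$-set. Suppose that $F,G\colon(0,R)\to\R$ are Borel and injective outside a null set, and that for every $r\in D$
$$
F(s)+G(r-s)\in N\quad\text{for a.e. }s\in(0,r).
$$
Then $F$ and $G$ coincide a.e. with affine functions having the same slope.
\end{Lemma}
\begin{proof}
Fix $r\in D$ and put $\Lambda(s)=F(s)+G(r-s)$ for $s\in(0,r)$. By Lemma \ref{lem:pex} it suffices to show that $\Lambda$ is constant a.e.

Let $0<\varepsilon<r/4$. Choose $r_1>r_2$ in $D\setminus\{r\}$ at distance less than $\varepsilon$ from $r$, and set $r_3=r$. For $s\in(2\varepsilon,r-2\varepsilon)$ define
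$$
s_i=s+r_1-r_i,\qquad u_i=r_2+r_3-r_i-s,\qquad i=1,2,3.
$$
These six numbers are positive, and $s_i+u_k=r_j$ whenever $\{i,j,k\}=\{1,2,3\}$. For a.e. $s$ they lie in the injectivity sets of $F$ and $G$, and all six numbers $n_{ik}=F(s_i)+G(u_k)$, $i\neq k$, belong to $N$. By their definition,
$$
n_{12}+n_{23}+n_{31}=n_{21}+n_{32}+n_{13}.
$$
So $n_{12}$ equals one of the three terms on the right. It differs from $n_{32}$ because $s_1\neq s_3$, and from $n_{13}$ because $u_2\neq u_3$. Hence $n_{12}=n_{21}$, that is,
$$
\Lambda(s)=\Lambda(s+r_1-r_2)\quad\text{for a.e. }s\in(2\varepsilon,r-2\varepsilon).
$$
Here $0<r_1-r_2<2\varepsilon$, and $\varepsilon$ is arbitrarily small. By Lemma \ref{lem:incr}, $\Lambda$ is constant a.e.
\end{proof}

In the following theorem the maps need not preserve $\lambda$, and nothing is assumed about the Archimedean copula $A$.

\begin{theorem}\label{thm:thin}
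Let $d\geq2$ and $A,B\in\Car^d$, where $B$ is thin. If $\bT\in\mathcal{T}^d$ fulfills $\mu_A^{\bT}\ll\mu_B$, then there are $a\neq0$ and $b_1,\ldots,b_d\in\R$ such that
$$
\varphi_B\circ T_i=a\,\varphi_A+b_i\quad\text{a.e.},\qquad i=1,\ldots,d.
$$
\end{theorem}
\begin{proof}
We first show that $\rho_A$ has no point masses. Let $E$ be the set of points of $\Delta_r$ whose coordinates lie in the injectivity sets of the $F_i$. The Borel set $\mathbf{F}(E)$ meets every line parallel to the last axis at most once. Since $\rho_B$ has no point masses, \eqref{eq:sigma} gives $\sigma_B(\mathbf{F}(E))=0$. Hence $\rho_A(\{r\})=\sigma_A(E)=0$.

Let $N$ be a Borel $B_3$-set carrying $\rho_B$. Then $\sum_iF_i(s_i)\in N$ for $\sigma_A$-a.e. $\bs$. By \eqref{eq:sigma} and Fubini's theorem, a.e. $(s_3,\ldots,s_d)$ with $\delta:=s_3+\cdots+s_d<R_A$ has the following property: for $\rho_A$-a.e. $r>\delta$,
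$$
F_1(s)+F_2(r-\delta-s)\in N-\sum_{i\geq3}F_i(s_i)\quad\text{for a.e. }s\in(0,r-\delta).
$$
For $d=2$ this is to be read with $\delta=0$. Let $D$ consist of the numbers $r-\delta$ for all such $r$ in $\supp(\rho_A)$. Since $\rho_A$ has no point masses, $D$ has no isolated points, and $\sup D=R_A-\delta$. By Lemma \ref{lem:hex}, $F_1$ and $F_2$ are a.e. affine on $(0,R_A-\delta)$ with the same slope. As $\delta$ can be taken arbitrarily small, this holds on $J_A$. By exchangeability $F_2$ may be replaced by any other $F_i$, and injectivity shows that the slope is not zero.
\end{proof}

\begin{Cor}\label{cor:thin}
Let $d\geq2$, $\bT\in\mathcal{T}^d$ and $A,B\in\Car^d$, where $B$ is thin.
\begin{itemize}
\item[(i)] $\mu_A^{\bT}\approx\mu_B$ holds if, and only if there is some $a>0$ such that $T_i=\psi_B\circ(a\varphi_A)$ a.e. for all $i$ and $\gamma_B$ is equivalent to the image of $\gamma_A$ under $t\mapsto t/a$.
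\item[(ii)] $\mu_A^{\bT}=\mu_B$ holds if, and only if $A=B$ and $\bT$ is trivial.
\end{itemize}
\end{Cor}
\begin{proof}
Let $\mu_A^{\bT}\approx\mu_B$. By Theorem \ref{thm:thin} we have $F_i(s)=as+b_i$ a.e. The marginals of $\sigma_A^{\mathbf{F}}$ and $\sigma_B$ are equivalent, so each of these affine maps sends $J_A$ onto $J_B$. If $a<0$, both intervals are bounded and $F_i(s)=R_B(1-s/R_A)$. Then $\sum_iF_i(s_i)=R_B(d-|\bs|/R_A)\geq R_B$ for $\sigma_A$-a.e. $\bs$, which contradicts $\rho_B([R_B,\infty))=0$. So $a>0$ and all $b_i$ vanish.

The image of $\sigma_A$ under $\bs\mapsto a\bs$ has the form \eqref{eq:sigma}, with $\rho_A$ dilated by $a$. Two measures of this form are equivalent if, and only if their radial measures are. This proves both directions of (i).

If $\mu_A^{\bT}=\mu_B$, then each $T_i$ is $\lambda$-preserving and, by (i), increasing outside a null set. So $\bT$ is trivial, which proves (ii).
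\end{proof}

\begin{Rem}
In Theorem \ref{thm:thin}, thinness cannot be replaced by singularity and full support. Suppose that $\rho_C$ has the same null sets in $(0,\infty)$ as a $c$-periodic measure, which may be singular with full support. By \eqref{eq:sigma}, interchanging the intervals $(0,c)$ and $(c,2c)$ in one coordinate then preserves the null sets of $\sigma_C$.
\end{Rem}

\section{Baire category results}\label{sec:baire}
It remains to show that thin copulas are typical. We start with an observation which takes care of the normalization.

\begin{Lemma}\label{lem:dense}
Let $\mathcal{D}$ be a weakly dense family of probability measures on $(0,\infty)$ which is invariant under dilations. Then the measures $\gamma\in\PW$ whose radial measure belongs to $\mathcal{D}$ are dense in $\PW$.
\end{Lemma}
\begin{proof}
Let $\gamma\in\PW$ have radial measure $\rho$ and generator $\psi$, and choose $\rho_n\in\mathcal{D}$ converging weakly to $\rho$. The functions $\psi_n(z)=\int(1-z/r)_+^{d-1}\dd\rho_n(r)$ converge pointwise to $\psi$. Since $\psi$ is strictly decreasing near $1$, the solutions $c_n$ of $\psi_n(c_n)=\frac12$ converge to $1$. The images of $\rho_n$ under $r\mapsto r/c_n$ lie in $\mathcal{D}$, correspond to elements of $\PW$, and converge to $\rho$.
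\end{proof}

Producing arithmetically independent sets by a category argument is a classical idea (see, e.g., \cite{Myc}). We need a version for measures.

\begin{Lemma}\label{lem:B3}
For every $d\geq2$, the set of all $\gamma\in\PW$ whose radial measure is concentrated on a Borel $B_3$-set is co-meager in $\PW$.
\end{Lemma}
\begin{proof}
Call a finite family of open subintervals of $(0,\infty)$ \emph{$n$-admissible} if its members have length less than $1/n$ and if, for any members $I_1,\ldots,I_6$, the sets $I_1+I_2+I_3$ and $I_4+I_5+I_6$ are disjoint unless $(I_4,I_5,I_6)$ is a permutation of $(I_1,I_2,I_3)$. Let $\mathcal{O}_n$ be the set of all $\gamma\in\PW$ such that $\rho(U)>1-2^{-n}$ for the union $U$ of some $n$-admissible family.

By the Portmanteau theorem $\mathcal{O}_n$ is open. It contains every $\gamma$ whose radial measure is concentrated on finitely many rationally independent points. So it is dense by Lemma \ref{lem:dense}.

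Let $\gamma\in\bigcap_n\mathcal{O}_n$, with corresponding unions $U_n$, and set $N=\liminf_nU_n$. The Borel--Cantelli lemma gives $\rho(N)=1$. Suppose that $r_1+r_2+r_3=r_4+r_5+r_6$ with all $r_i\in N$. For every large $n$, some permutation of $(r_4,r_5,r_6)$ differs from $(r_1,r_2,r_3)$ by less than $1/n$ in each coordinate. One permutation occurs for infinitely many $n$, so $N$ is a $B_3$-set.
\end{proof}

\begin{theorem}\label{thm:typ}
For every $d\geq2$, the thin copulas form a co-meager subset of $(\Car^d,d_\infty)$.
\end{theorem}
\begin{proof}
By \cite[Lemma 6.10]{DT}, the measures without point masses are co-meager in $\PW$. Combine this with Lemma \ref{lem:B3} and apply the homeomorphism $\gamma\mapsto C$.
\end{proof}

The shuffles of the minimum copula are dense in $\mathcal{C}^2$ by \cite{MST}. Typical bivariate Archimedean copulas share this property.

\begin{theorem}\label{thm:dense}
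The set of all $C\in\Car^2$ whose shuffles are dense in $(\mathcal{C}^2,d_\infty)$ is co-meager in $\Car^2$.
\end{theorem}
\begin{proof}
For Borel sets $E,E'\subseteq\I$ the map $C\mapsto\mu_C(E\times E')$ is continuous. Indeed, approximating $E$ and $E'$ in measure by finite unions of intervals approximates this map uniformly in $C$. Since pointwise convergence of copulas is uniform, shuffling by a fixed $\bT$ is continuous on $\mathcal{C}^2$. So for $K\in\mathcal{C}^2$ and $n\in\mathbb{N}$ the set $\mathcal{U}_{K,n}$ of all $C\in\Car^2$ having a shuffle at distance less than $3/n$ from $K$ is open. As $\mathcal{C}^2$ is separable, it suffices to show that each $\mathcal{U}_{K,n}$ is dense. By Lemma \ref{lem:dense} it is enough to prove that it contains every $C$ whose radial measure is concentrated on $c\mathbb{N}$ for some $c>0$.

For such $C$, the variable $V=(S_1\bmod c)$ has a continuous distribution and equals $(-S_2\bmod c)$ almost surely. Let $I_1,\ldots,I_n$ be the consecutive intervals of length $1/n$ in $\I$. Partition $[0,c)$ into Borel sets $V_{jk}$ with $\mathbb{P}(V\in V_{jk})=\mu_K(I_j\times I_k)$, and put
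$$
E_j=\Big\{x:(\varphi(x)\bmod c)\in\bigcup_kV_{jk}\Big\},\qquad E_k'=\Big\{y:(-\varphi(y)\bmod c)\in\bigcup_jV_{jk}\Big\}.
$$
These sets have measure $1/n$, and $\mu_C(E_j\times E_k')=\mu_K(I_j\times I_k)$. Define $T_1(x)=\frac{j-1}{n}+\lambda(E_j\cap[0,x])$ for $x\in E_j$, and define $T_2$ in the same way from the sets $E_k'$. Both maps preserve $\lambda$ and belong to $\mathcal{T}$. The resulting shuffle of $C$ agrees with $K$ on the grid of mesh $1/n$, so its distance from $K$ is at most $2/n$.
\end{proof}

Theorem \ref{thm:null2}, Corollary \ref{cor:thin} and Theorems \ref{thm:typ} and \ref{thm:dense} together answer the question from the introduction for typical copulas.

\begin{Cor}\label{cor:main}
Let $d\geq2$. A topologically typical $C\in\Car^d$ has the following properties for every $A\in\Car^d$:
\begin{itemize}
\item[(i)] If $\mu_A\approx\mu_C$, then $A=C$.
\item[(ii)] If $\mu_A^{\bT}=\mu_C$ for some $\bT\in\mathcal{T}^d$, then $A=C$ and $\bT$ is trivial.
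\item[(iii)] There is some $\bT\in\mathcal{T}^d$ with $\mu_A^{\bT}\approx\mu_C$ if, and only if $\gamma_C$ is equivalent to a dilation of $\gamma_A$.
\end{itemize}
Moreover, for $d=2$ every copula is a uniform limit of shuffles of $C$, while $C$ itself is the only Archimedean copula among these shuffles.
\end{Cor}

\begin{Rem}
For $d=2$, Theorem \ref{thm:frank} and Corollary \ref{cor:thin} do not cover all Archimedean copulas. We do not know whether the pairs $C_\theta,C_{-\theta}$ are the only pairs of different bivariate Archimedean copulas which are shuffles of each other.
\end{Rem}

\appendix
\section{Two lemmas on functional equations}
The following are almost-everywhere variants of the classical results on the equations of Cauchy and Pexider (see \cite{Acz}). We include proofs of the exact forms used above. Fix $c\geq0$ and put $\mathbb{G}=\R/c\Z$, so that $\mathbb{G}=\R$ for $c=0$.

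\begin{Lemma}\label{lem:incr}
Let $I$ be an open interval and $F\colon I\to\mathbb{G}$ a Borel function. Suppose that for every compact interval $K\subset I$ there are arbitrarily small $t>0$ for which $F(\cdot+t)-F$ is a.e. constant on $K$. Then $F(s)=as+b$ modulo $c\Z$ a.e., for some $a,b\in\R$. If all the constants are zero, then $F$ is constant a.e.
\end{Lemma}
\begin{proof}
Suppose first that the constants are zero. Let $g\colon\mathbb{G}\to\R$ be bounded and continuous, and let $\zeta$ be smooth with compact support in $I$. Then
$$
\int g(F(s))\big(\zeta(s-t)-\zeta(s)\big)\dd s=0
$$
for a sequence of values $t\downarrow0$. Dividing by $t$ and passing to the limit shows that the distributional derivative of $g\circ F$ vanishes. Using countably many $g$ which separate points, we see that $F$ is constant a.e.

In the general case let $0\leq\tau<\lambda(I)$. The first part applies to $F(\cdot+\tau)-F$ on $I\cap(I-\tau)$, so this function equals a constant $\chi(\tau)$ a.e. We have $\chi(0)=0$ and $\chi(\tau+\tau')=\chi(\tau)+\chi(\tau')$ whenever $\tau+\tau'<\lambda(I)$. Since translation is locally continuous in measure, $\chi$ is continuous. Its continuous real lift vanishing at $0$ is additive too, because the defect is continuous and $c\Z$-valued. So $\chi(\tau)=a\tau$ modulo $c\Z$ for some $a\in\R$. Now apply the first part to $F(s)-as$.
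\end{proof}

\begin{Lemma}\label{lem:pex}
Let $D\subseteq(0,\infty)$ be non-empty and without isolated points, let $R=\sup D$, and let $F,G\colon(0,R)\to\mathbb{G}$ be Borel. Suppose that for every $r\in D$ the function $s\mapsto F(s)+G(r-s)$ is a.e. constant on $(0,r)$. Then there are $a,b_1,b_2\in\R$ such that $F(s)=as+b_1$ and $G(s)=as+b_2$ modulo $c\Z$ a.e.
\end{Lemma}
\begin{proof}
For $r<r'$ in $D$, subtracting the two identities shows that $F(\cdot+r'-r)-F$ is a.e. constant on $(0,r)$. Given a compact interval $K\subset(0,R)$, there are such pairs with $r>\max K$ and with $r'-r$ arbitrarily small. Lemma \ref{lem:incr} gives the assertion for $F$. It follows that $G(s)-as$ is a.e. constant on $(0,r)$ for every $r\in D$, and hence on $(0,R)$.
\end{proof}

\end{document}
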